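# An exact boundary for derivative screening in nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction
1. Variable screening problems
2. Independence screening by empirical likelihood and slope bounds
3. Theoretical results
4. Conclusions

Bibliography

## Introduction

This paper determines when the relevant covariates of an ultra-high dimensional nonparametric regression can be found from their marginal derivatives.

Milito (2019) introduced D-ELSIS, which applies empirical likelihood to an estimate of the derivative of $f_j(x)=E(Y\mid X_j=x)$. Her screening theorem needs at least three derivatives, exponential-type tails and a signal $\|f_j'\|_\infty\ge c_1n^{-\kappa}$ with $\kappa<1/4$. Exact selection needs, in addition, that the marginal derivatives of the irrelevant covariates are $o(n^{-\kappa})$. This last condition is restrictive, because an irrelevant covariate inherits a marginal slope from the relevant covariates it is correlated with. We call this effect *leakage*.

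We rank the covariates by a lower confidence bound for $\|f_j'\|_\infty$, built from an empirical likelihood with a moment constraint. We call the method *Slope-Bound Empirical Likelihood Sure Independence Screening* (SB-ELSIS). The irrelevant covariates may have slopes up to any level $\tau$, and the relevant ones exceed this level by a gap $\rho$. We obtain three results.

First, with $r>1$ derivatives and a bounded conditional variance, SB-ELSIS is selection consistent under negligible leakage whenever
$$\log p=o\big(n^{1-\kappa(2r+1)/(r-1)}\big),\qquad \kappa<\frac{r-1}{2r+1}.$$
It uses no bandwidth and no knowledge of $r$ or $\kappa$.

Second, we find the exact boundary of the problem, constant included. It covers every leakage level and every moment order $\alpha\in(1,2]$, so the variance may be infinite. On one side SB-ELSIS succeeds with probability tending to one. On the other side the worst-case success probability of every procedure tends to zero.

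Third, the boundary changes form when the leakage dominates the gap. Suppose $\alpha=2$, $r\ge2$ and $\tau/\rho\to\infty$. Keeping all $s$ relevant covariates with fewer than $k$ false positives becomes possible at
$$\rho^5\sim\frac{640}{9}\,\frac{\sigma^2L_*^3}{nb}\Big(\sqrt{\log(p/k)}+\sqrt{\log s}\Big)^2 .$$
Here $\sigma^2$ bounds the variance, $b$ is the lower bound of the design density, and $L_*\asymp\tau^{(r-2)/(r-1)}$ is defined in (3.1). In particular, under leakage of constant order, smoothness beyond two derivatives does not improve the rate.

Chapter 1 reviews earlier work. Chapter 2 defines the procedure, and Chapter 3 contains the theorems and their proofs.

## Chapter 1. Variable screening problems

### 1.1 Screening

Fan and Lv (2008) introduced sure independence screening for linear models. Fan et al. (2011) extended it to additive models by marginal spline fits, and Klusowski and Tian (2020) analysed screening by decision stumps.

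Chang et al. (2013) proposed ranking by marginal empirical likelihood, and Chang et al. (2016) localized this idea. They assume $\|f_j\|_\infty\ge cn^{-\kappa_0}$ and obtain selection consistency for $\log p=o(n^\epsilon)$. Their exponent is $\epsilon=1-2\kappa_0-2\kappa_0/r$ for bounded responses and at most $1/3$ for Gaussian tails.

The closest work is Milito (2019). Her Theorem 1 gives sure screening with exponent
$$\min\Big\{\big(\tfrac12-2\kappa\big)\big(1-\tfrac\kappa2\big)\gamma,\ 1-\tfrac72\kappa\Big\},\tag{1.1}$$
where $\gamma$ is a tail parameter. Her exponent for selection consistency is $1-4\kappa$ for bounded data and at most $1/6$ for Gaussian tails. Giordano et al. (2025) developed an iterative procedure based on derivatives. We could not consult its full text, so our quantitative comparisons are with the thesis and with Chang et al. (2016).

### 1.2 Exact constants

In the Gaussian sequence model, the threshold for exact selection is proportional to $\sqrt{\log p}+\sqrt{\log s}$ (Butucea et al., 2018). Butucea and Stepanova (2017) give sharp results for additive white noise models with $L_2$ separation. Exact constants for testing a single function in sup-norm are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001) for Gaussian noise, and to Rohde (2008) for symmetric errors. The second of these papers also treats monotonicity, to which our strong leakage regime is closely related.

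For a single mean with heavy tails, sharp constants come from the influence functions of Catoni (2012). Bhatt et al. (2022) extended them to infinite variance, and van Parys and Zwart (2026) derived optimal ones by convex duality. Our Lemma 1 follows this duality principle, with unequal error exponents.

We know of no earlier exact boundary for derivative screening, with or without leakage.

## Chapter 2. Independence screening by empirical likelihood and slope bounds

### 2.1 Introduction of the method

We observe $n$ independent copies $(\boldsymbol X_i,Y_i)$ of $(\boldsymbol X,Y)\in[0,1]^p\times\mathbb R$. The form of $E(Y\mid\boldsymbol X)$ and the dependence among the covariates are arbitrary. The target is a set $M_*$ of $s\ge1$ relevant covariates. We write $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$.

For each $j$ we look for the smallest Lipschitz constant of a marginal regression function compatible with the data. Minimizing a functional over a confidence region is the device of Donoho (1988) and Davies et al. (2009).

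### 2.2 Empirical likelihood with a moment constraint

Fix $\alpha\in(1,2]$ and let
$$\Gamma=\{(\lambda,\nu):\ 1+\lambda z+\nu(|z|^\alpha-1)\ge0\ \text{ for all }z\in\mathbb R\}.$$
This is a closed convex subset of $[-1,1]\times[0,1]$. It contains $(0,0)$ and a neighbourhood of $(0,1/2)$.

A *block* is a dyadic subinterval $B$ of $[0,1]$ with length $|B|\ge1/n$. For a given covariate $j$, let $N_B$ be the number of $X_{ij}$ in $B$ and let $\bar x_B$ be their average. For $\mu\in\mathbb R$ and $\varsigma>0$, define
$$l_B(\mu,\varsigma)=\max_{(\lambda,\nu)\in\Gamma}\ \sum_{i:X_{ij}\in B}\log\Big\{1+\lambda\frac{Y_i-\mu}{\varsigma}+\nu\Big(\Big|\frac{Y_i-\mu}{\varsigma}\Big|^\alpha-1\Big)\Big\}.\tag{2.1}$$
Without the term in $\nu$, the sum is the dual form of the empirical likelihood ratio for a mean (Owen, 2001). The extra term corresponds to a bound $\varsigma^\alpha$ on the $\alpha$-th central moment. Statistics of this kind were studied for bandit problems by Agrawal et al. (2021).

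Clearly $l_B\ge0$. Also, $l_B$ is nonincreasing in $\varsigma$. Indeed, for $\varsigma<\varsigma'$, replacing $(\varsigma',\lambda,\nu)$ by $(\varsigma,\lambda\varsigma/\varsigma',\nu(\varsigma/\varsigma')^\alpha)$ adds a nonnegative constant to the expression in braces.

### 2.3 The proposed procedure

Let $m_n$ be a slowly diverging integer, for example $\lceil\log n\rceil$. A *window* consists of a block and the next $m_n-1$ blocks of the same length, or as many as exist. There are fewer than $2n$ windows. Given a noise bound $\sigma$, define for $t\ge0$
$$l_j(t)=\max_{W}\ \inf_{\operatorname{Lip}(g)\le t}\ \sum_{B\in W,\ N_B>0}l_B\big(g(\bar x_B),\ \sigma+t|B|\big),$$
where $W$ ranges over the windows. Each infimum involves at most $m_n$ real unknowns, and $l_j$ is nonincreasing in $t$ and in $\sigma$.

Put $c_n=m_n\{1+2\log(n+1)\}+\log(2n)$. For a threshold $\gamma_n\ge 0$, the slope bound and the selected set are
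$$\widehat S_j=\inf\{t\ge0:\ l_j(t)\le\gamma_n+c_n\},\qquad \widehat M=\{j:\widehat S_j>\tau\}.$$
If $\tau$ is unknown, we keep a prescribed number of covariates with the largest $\widehat S_j$. The results cover both versions.

## Chapter 3. Theoretical results

### Screening property of SB-ELSIS

Let $q=\alpha/(\alpha-1)\ge2$. For real $r>1$, put $r_0=\lceil r\rceil-1$ and
$$[f]_r=\sup_{x\ne y}\frac{|f^{(r_0)}(x)-f^{(r_0)}(y)|}{|x-y|^{r-r_0}}.$$
The constants $\alpha$, $r$, $L>0$, $K>0$ and $b\in(0,1]$ are fixed. The quantities $p,s,\sigma$, $\rho>0$ and $\tau\ge0$ may depend on $n$. Our conditions are the following.

**(H1)** $P(X_j\in A)\ge b|A|$ for all $j$ and all Borel sets $A\subset[0,1]$.

**(H2)** $E\{|Y-f_j(X_j)|^\alpha\mid X_j\}\le\sigma^\alpha$ for all $j$.

**(H3)** For $j\in M_*$, $[f_j]_r\le L$ and $\tau+\rho\le\|f_j'\|_\infty\le K$.

**(H4)** For $j\notin M_*$, $\operatorname{Lip}(f_j)\le\tau$.

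**(H5)** $\rho\to0$, $\tau\le K/2$, $\tau/\rho\to\theta\in[0,\infty]$, and $\sigma$ is bounded away from zero. Moreover $m_n\to\infty$ and $m_n\log n=o(I_n)$, with $I_n$ as in (3.2).

Condition (H1) asks for no smoothness or upper bound on the design density. Condition (H2) allows heteroscedastic and asymmetric errors. For $\alpha=2$ it is also used by Milito (2019), in the proof of her Lemma 4. Conditions (H3) and (H4) only require a gap between the two groups of slopes. The procedure uses none of $r,L,K,b,\rho$.

The natural length scale $h$ depends on the leakage. If $\theta<\infty$, let $h=(\rho/L)^{1/(r-1)}$. If $\theta=\infty$, let $\beta=\min(r,2)$ and $h=(\rho/L_*)^{1/(\beta-1)}$. Here $L_*=L$ for $r\le2$, while for $r>2$
$$L_*=\sup\{-f''(0):\ f\text{ on }[0,1],\ [f]_r\le L,\ f'(0)=\|f'\|_\infty=\tau+\rho\}.\tag{3.1}$$
In both regimes we set
$$\omega=\rho h/\sigma,\qquad I_n=nbh\,\omega^q.\tag{3.2}$$

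Two quantities describe the boundary. The first is $J=\inf_{D\in\mathcal D}\int_0^\infty|D|^q$, where $\mathcal D$ is the following class of functions on the half-line.

- If $\theta<\infty$, it consists of all $F-G$ with $[F]_r\le1$, $F'(0)=\|F'\|_\infty=1+\theta$ and $\operatorname{Lip}(G)\le\theta$.
- If $\theta=\infty$, it consists of all $D$ such that $D-\Phi$ is nondecreasing on $(0,\infty)$, where $\Phi(u)=u-u^\beta/\beta$.

The second quantity depends only on $\alpha$. Let $\mathrm{kl}(a,c)=a\log(a/c)-a+c$. A *triple* consists of three finite measures $P_0,P_1,P_2$ on $\mathbb R$ with the same finite, possibly empty, support. Write $\mathrm{KL}(P_2,P_i)=\sum_y\mathrm{kl}(P_2(y),P_i(y))$. For $u_0,u_1\ge0$, define
$$\Delta(u_0,u_1)=\sup\Big\{\int y\,d(P_1-P_0):\ \int|y|^\alpha dP_i\le1,\ \ \mathrm{KL}(P_2,P_i)\le u_i\ \ (i=0,1)\Big\},$$
and let $\Psi=\Delta^q$. We will show that the boundary is
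$$\Psi\big(\log(p/k),\log s\big)=J\,I_n .$$

**Lemma 1.**

*(i) $\Psi$ is finite, continuous, nondecreasing and homogeneous of degree one on $[0,\infty)^2$. It is positive off the origin.*

*(ii) Let $u_0,u_1,\varepsilon>0$. There are positive $a_0,a_1,\eta_0,\eta_1$ with $a_0+a_1+\eta_0u_0+\eta_1u_1\le\Delta(u_0,u_1)+\varepsilon$, and a nondecreasing $\psi:\mathbb R\to\mathbb R$, such that for all $y$*
$$e^{\psi(y)/\eta_0}\le A_0(y):=1+\frac{y+a_0|y|^\alpha}{\eta_0},\qquad e^{-\psi(y)/\eta_1}\le A_1(y):=1+\frac{-y+a_1|y|^\alpha}{\eta_1}.$$

*(iii) If $\alpha=2$, then $\Psi(u_0,u_1)=2(\sqrt{u_0}+\sqrt{u_1})^2$.*

*Proof.* (i) Since $\mathrm{kl}(a,c)\ge(\sqrt a-\sqrt c)^2$, a feasible triple has $\sum(\sqrt{P_1}-\sqrt{P_0})^2\le2(u_0+u_1)$. Since $q\ge2$, at each atom
$$|P_1-P_0|^q(P_0+P_1)^{1-q}\le2(\sqrt{P_1}-\sqrt{P_0})^2 .$$
Hölder's inequality then gives $\Delta\le2^{1/\alpha}\{4(u_0+u_1)\}^{1/q}$.

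Multiply all masses by $c$ and all locations by $c^{-1/\alpha}$. This preserves the moments, multiplies KL by $c$ and multiplies the objective by $c^{1/q}$, which proves homogeneity. Monotonicity is clear. Exchanging $P_0$ and $P_1$ and reflecting $y$ shows that $\Delta$ is symmetric. The triple $(\frac12\delta_1,\delta_1,\delta_1)$ now gives positivity.

Triples form a convex cone and KL is jointly convex. So $\Delta$ is concave, hence continuous on the open quadrant. The bound above gives continuity at the origin.

For the axes, fix $\varepsilon\in(0,1/2)$ and put $t=1-2\varepsilon$. Consider
$$z\mapsto\mathrm{kl}\big(1,(1-\varepsilon)z+\varepsilon\big)\quad\text{and}\quad z\mapsto\min_{a>0}\Big\{\frac{\mathrm{kl}(a,z)}t+\frac{\mathrm{kl}(a,1)}{1-t}\Big\}=\frac{(1-t)z+t-z^{1-t}}{t(1-t)}.$$
Both functions vanish at $z=1$ together with their first derivatives. Their second derivatives are $(1-\varepsilon)^2\{(1-\varepsilon)z+\varepsilon\}^{-2}$ and $z^{-2+2\varepsilon}$. As $(1-\varepsilon)z+\varepsilon\ge z^{1-\varepsilon}$, the first function lies below the second. Replacing a triple by $((1-\varepsilon)P_0+\varepsilon P_1,P_1,P_1)$ therefore yields
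$$\Delta(u_0,0)\le\Delta(u_0,u_1)\le(1-\varepsilon)^{-1}\Delta\Big(\frac{u_0}t+\frac{u_1}{1-t},\,0\Big).$$
Together with homogeneity and symmetry, this gives continuity on the axes.

(ii) The problem defining $\Delta$ is convex with a finite value, and the zero triple satisfies its four constraints strictly. Under these conditions Lagrange multipliers exist (Luenberger, 1969, Section 8.3). That is, there are $a_i,\eta_i\ge0$ such that every triple satisfies
$$\int y\,d(P_1-P_0)-\sum_{i=0,1}a_i\Big(\int|y|^\alpha dP_i-1\Big)-\sum_{i=0,1}\eta_i\{\mathrm{KL}(P_2,P_i)-u_i\}\le\Delta .$$
The zero triple gives $a_0+a_1+\eta_0u_0+\eta_1u_1\le\Delta$. Multiplying a triple by a large constant gives
$$\int y\,d(P_1-P_0)\le\sum_{i=0,1}\Big\{a_i\int|y|^\alpha dP_i+\eta_i\,\mathrm{KL}(P_2,P_i)\Big\}.\tag{3.3}$$
Increase the multipliers slightly, so that all are positive. For a single atom at $y$ with masses $(z_0,z_1,1)$, inequality (3.3) reads $\sum_i\eta_i\{z_iA_i(y)-1-\log z_i\}\ge0$. Minimizing over $z_0,z_1$, we see that (3.3) holds for all triples if and only if
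$$A_0>0,\qquad A_1>0,\qquad \eta_0\log A_0+\eta_1\log A_1\ge0\quad\text{on }\mathbb R.\tag{3.4}$$

Set $\psi(y)=\inf_{v\ge y}\eta_0\log A_0(v)$. Only the bound $\psi\ge-\eta_1\log A_1$ needs checking. For $y\ge0$ it follows from (3.4), since $A_0$ increases on $[0,\infty)$. For $y\le v\le0$, since $A_1$ decreases on $(-\infty,0]$,
$$\eta_0\log A_0(v)\ge-\eta_1\log A_1(v)\ge-\eta_1\log A_1(y).$$
For $y<0<v$, both $A_0(v)$ and $A_1(y)$ exceed one.

(iii) For any $\eta_0,\eta_1>0$, take $a_0=(2/\eta_0+1/\eta_1)/6$ and $a_1=(1/\eta_0+2/\eta_1)/6$. The quadratics $A_0,A_1$ have negative discriminants, and direct expansion gives
$$(\eta_0\log A_0+\eta_1\log A_1)'(y)=\frac{2a_0a_1(1/\eta_0+1/\eta_1)\,y^3}{A_0(y)A_1(y)} .$$
So (3.4) holds. (The limit $\eta_1\to\infty$ is an inequality of Delyon, 2009.) By (3.3), $\Delta\le\sum_i\{1/(2\eta_i)+\eta_iu_i\}$, and hence $\Delta\le\sqrt{2u_0}+\sqrt{2u_1}$.

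Conversely, put atoms at $\pm\delta$ with $P_2=1/(2\delta^2)$, $P_0=(1\mp\delta c_0)P_2$ and $P_1=(1\pm\delta c_1)P_2$. The second moments equal one and the objective is $c_0+c_1$. As $\delta\to0$, $\mathrm{KL}(P_2,P_i)\to c_i^2/2$. Let $c_i\uparrow\sqrt{2u_i}$, with $c_i=0$ if $u_i=0$. □

We will often use the following elementary fact. If $\|F'\|_\infty$ and $[F]_r$ are bounded on an interval of length at least one, then so are $F',\dots,F^{(r_0)}$. Indeed, the Taylor polynomial of $F'$ is bounded on a unit interval, so its coefficients are bounded. By the Arzelà–Ascoli theorem, such functions with $F(0)=0$ are locally precompact in $C^{r_0}$.

**Lemma 2.** *Assume (H5).*

*(i) Let $\theta=\infty$, $r>2$, $T=\tau+\rho$ and $H=(T/K)^{1/(r-1)}$. Then $L_*\asymp T/H$ and $h=o(H)$. Uniformly over $f$ with $[f]_r\le L$ and $\|f'\|_\infty\le T$, the oscillation of $f''$ on intervals of length $O(h)$ is $o(L_*)$.*

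*(ii) In all cases $h\to0$, $\omega\to0$ and $0<J<\infty$.*

*(iii) If $\theta=\infty$, then $J$ is attained by $D_*=\{\Phi-\Phi(u_*)\}\mathbf 1_{[0,u_*]}$ for some $u_*>1$. If moreover $\alpha=2$ and $r\ge2$, then $J=9/320$.*

*Proof.* (i) The function $F(u)=f(Hu)/(TH)$ on $[0,1/H]$ has $|F'|\le1$ and $[F]_r\le L/K$. So $F''(u)=Hf''(Hu)/T$ is uniformly bounded and equicontinuous. This gives $L_*\le CT/H$. For the reverse bound, define $f_\circ$ by
$$f_\circ'(x)=Te^{-cx/H},\qquad c=\{L/(2K)\}^{1/(r-1)}.\tag{3.5}$$
Then $[f_\circ]_r\le L/2$, so $L_*\ge cT/H$. Hence $h/H\asymp\rho/T\to0$, and equicontinuity gives the last claim.

(iii) For $c\in[0,\Phi(1)]$, let $u_c\ge1$ solve $\Phi(u_c)=c$. Put $w_c=\operatorname{sgn}(\Phi-c)|\Phi-c|^{q-1}\mathbf 1_{[0,u_c]}$. Its integral is continuous in $c$, positive at $c=0$ and negative at $c=\Phi(1)$. Choose $c$ with $\int w_c=0$ and let $u_*=u_c$. Then $D_*\in\mathcal D$.

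The function $w_c$ is first negative and then positive. Hence $\int(D-\Phi)w_c\ge0$ for every $D\in\mathcal D\cap L^q$, and
$$\|D\|_q\|D_*\|_q^{q-1}\ge\int Dw_c\ge\int\Phi w_c=\|D_*\|_q^q .$$
For $q=\beta=2$ we find $c=3/8$, $u_*=3/2$ and $\int D_*^2=9/320$.

(ii) The limits follow from the definitions and (i). For $\theta=\infty$, (iii) gives $0<J<\infty$. For $\theta<\infty$, dilating a fixed bump gives a smooth compactly supported function $F_\circ$ on $[0,\infty)$ with
$$F_\circ'(0)=\|F_\circ'\|_\infty=2+\theta,\qquad[F_\circ]_r<1.\tag{3.6}$$
A multiple of $F_\circ$ lies in $\mathcal D$, so $J<\infty$. By equicontinuity of $F'$, every $D\in\mathcal D$ has $D'\ge1/2$ almost everywhere on a fixed interval $[0,c]$. So $J>0$. □

The next lemma shows that a bounded number of blocks captures almost all of $J$. We write $\bar f_B$ for the average of $f$ over the design points in $B$. For $\delta>0$, let $\mathcal V=\delta\mathbb Z\cap[-1/\delta,1/\delta]$.

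**Lemma 3.** *Assume (H5) and let $J'<J$. There is $\delta>0$ with the following property for all large $n$. For each $f$ as in (H3) there is a set $\mathcal B$ of at most $2/\delta^2$ consecutive blocks, of common length in $(\delta h/2,\delta h]$, such that*
$$\sum_{B\in\mathcal B}|B|\,|v_B|^q>J'h$$
*for every design that meets all these blocks and every $g$ with $\operatorname{Lip}(g)\le\tau+\delta\rho$. Here $v_B$ is $\{\bar f_B-g(\bar x_B)\}/(\rho h)$ rounded towards zero to $\mathcal V$.*

*Proof.* Let $x_0$ maximize $|f'|$. After a reflection and a change of sign, we may assume $x_0\le1/2$ and $S:=f'(x_0)\ge\tau+\rho$. Let $\mathcal B$ consist of the blocks of the stated length contained in $[x_0,x_0+h/\delta]$. This length is available because $nh\to\infty$.

If the lemma fails, there is a sequence of counterexamples with $\delta\to0$, $n\to\infty$ and $h/\delta\le1/2$. For fixed $u>0$, the block $B(u)$ containing $x_0+hu$ eventually lies in $\mathcal B$. We show that, along a subsequence,
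$$\liminf|v_{B(u)}|\ge|D(u)|\quad\text{for almost all }u,\tag{3.7}$$
where either $D\in\mathcal D$ or $|D|=\infty$ on a set of positive measure. Fatou's lemma then gives the contradiction $J'\ge J$.

*Case $\theta<\infty$.* Let $\rho_1=\rho S/(\tau+\rho)\ge\rho$, and put
$$F(u)=\frac{f(x_0+hu)-f(x_0)}{\rho_1h},\qquad G(u)=\frac{g(x_0+hu)-f(x_0)}{\rho_1h}.$$
Then $F'(0)=\|F'\|_\infty=1+\tau/\rho$, $[F]_r\le1$ and $\operatorname{Lip}(G)\le\tau/\rho+\delta$. Along a subsequence, $F-G$ converges locally uniformly either to some $D\in\mathcal D$ or to $\pm\infty$. The ratio $\{\bar f_{B(u)}-g(\bar x_{B(u)})\}/(\rho_1h)$ has the same limit, which gives (3.7).

*Case $\theta=\infty$.* Let $t=\tau+\delta\rho$ and $\rho_1=S-t\ge(1-\delta)\rho$. Define $F$ and $G$ as before, but subtract $thu$ in both numerators. Then $G$ is nonincreasing and $F'\le F'(0)=1$. We claim that, locally uniformly in $u$,
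$$F'(u)\ge1-\{1+o(1)\}u^{\beta-1}.$$
For $r\le2$ this is the Hölder condition. For $r>2$, the function $(\tau+\rho)f/S$ has second derivative at least $-L_*$ at $x_0$. This follows from (3.1) if $x_0=0$, and otherwise that derivative is zero. Lemma 2(i) gives
$$F''(u)\ge-\{1+o(1)\}\frac{\rho}{\tau+\rho}\cdot\frac{S}{S-t}\ge-\frac{1+o(1)}{1-\delta},$$
because $S/(S-t)$ decreases in $S$. This proves the claim.

Along a subsequence, $F$ converges locally uniformly to some $F_\infty$ with $F_\infty-\Phi$ nondecreasing. By Helly's theorem, we may also assume that $G$ converges to a nonincreasing $G_\infty$ with values in $[-\infty,\infty]$. The linear terms cancel exactly in $\bar f_B-g(\bar x_B)$. So at continuity points of $G_\infty$, the ratio above tends to $D=F_\infty-G_\infty$. If $D$ is finite on $(0,\infty)$, it lies in $\mathcal D$. Otherwise it is infinite on an interval. □

**Proposition 1.** *Assume (H1)–(H3) and (H5). Let $u_0,u_1\ge0$ satisfy $\Psi(u_0,u_1)<J$, and suppose $\limsup\gamma_n/I_n\le u_0$. Then for all large $n$, uniformly over the admissible distributions,*
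$$\max_{j\in M_*}P(\widehat S_j\le\tau)\le\exp(-u_1I_n).$$

*Proof.* By Lemma 1 we can choose $u_i'>u_i$, numbers $J_1<J'<J$, and $a_i,\eta_i,\psi$ as in its part (ii), with
$$a_0+a_1+\eta_0u_0'+\eta_1u_1'<J_1^{1/q}.\tag{3.8}$$
Take $\delta$ and $\mathcal B$ from Lemma 3 for $J'$ and $f=f_j$. Put $t=\tau+\delta\rho$ and $\varsigma=\sigma+t|B|$. Since $m_n\to\infty$, the set $\mathcal B$ eventually lies in one window.

By Chernoff's bound, $N_B\ge(J_1/J')nb|B|$ for all $B\in\mathcal B$, except with probability $O(e^{-c'nh})$ for some $c'>0$. This is $o(e^{-u_1'I_n})$ because $\omega\to0$. Condition on a column $(X_{ij})_{i\le n}$ with this property. By Lemma 3, every $g$ with $\operatorname{Lip}(g)\le t$ satisfies
$$\sum_{B\in\mathcal B}N_B(|v_B|\omega)^q\ge J_1I_n.\tag{3.9}$$

Let $c=J_1^{-1/\alpha}$. For $v\in\mathcal V\setminus\{0\}$, put $w_v=\operatorname{sgn}(v)\,c\,(|v|\omega)^{q-1}$, $\mu_v=\bar f_B-v\rho h$ and
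$$T_{B,v}=\sum_{i:X_{ij}\in B}\psi\{w_v(Y_i-\mu_v)/\varsigma\}.$$
Note that $|w_v|^\alpha=c^\alpha(|v|\omega)^q$. The conditional means of the $Y_i-\mu_v$ sum to $N_Bv\rho h$. Their conditional $L^\alpha$ norms are at most $\sigma+K|B|+|v|\rho h=\sigma\{1+o(1)\}$, and also $\varsigma=\sigma\{1+o(1)\}$. The bounds $e^{-\psi/\eta_1}\le A_1$ and $1+x\le e^x$ therefore give
$$Ee^{-T_{B,v}/\eta_1}\le\exp\{-N_B(|v|\omega)^q(c-a_1c^\alpha-\varepsilon_n)/\eta_1\},$$
with $\varepsilon_n\to0$ uniformly. Let $Z_B$ be the positive part of
$$\max_{v\ne0}\{N_B(|v|\omega)^q(c-a_1c^\alpha-\varepsilon_n)-T_{B,v}\}.$$
The $Z_B$ are independent and $Ee^{Z_B/\eta_1}\le|\mathcal V|$. Hence
$$P\Big(\sum_{B\in\mathcal B}Z_B>\eta_1u_1'I_n\Big)\le|\mathcal V|^{2/\delta^2}e^{-u_1'I_n}.\tag{3.10}$$

For any $w$, the positive function $z\mapsto A_0(wz)/(1+a_0|w|^\alpha/\eta_0)$ has the form $1+\lambda z+\nu(|z|^\alpha-1)$. It can therefore be used in (2.1), which gives
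$$\eta_0\,l_B(\mu,\varsigma)\ge\sum_{i:X_{ij}\in B}\psi\{w(Y_i-\mu)/\varsigma\}-N_Ba_0|w|^\alpha .$$
Take $\mu=g(\bar x_B)$, $v=v_B$ and $w=w_v$. Rounding towards zero ensures $w(\mu_v-\mu)\ge0$, so the sum is at least $T_{B,v}$ by monotonicity of $\psi$. Thus
$$\eta_0\,l_B(g(\bar x_B),\varsigma)\ge N_B(|v_B|\omega)^q\{c-(a_0+a_1)c^\alpha-\varepsilon_n\}-Z_B ,$$
and this is trivially true when $v_B=0$.

We have $J_1\{c-(a_0+a_1)c^\alpha\}=J_1^{1/q}-a_0-a_1>0$. Sum over $\mathcal B$, use (3.9), and discard the nonnegative terms of the other blocks in the window. The resulting bound does not depend on $g$, so
$$\eta_0\,l_j(t)\ge\{J_1^{1/q}-a_0-a_1-o(1)\}I_n-\sum_{B\in\mathcal B}Z_B .$$
Outside the event in (3.10), inequality (3.8) gives $l_j(t)\ge u_0'I_n>\gamma_n+c_n$ for large $n$. Then $\widehat S_j\ge t>\tau$. The total failure probability is $O(e^{-u_1'I_n})$, which is eventually below $e^{-u_1I_n}$. □

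**Theorem 1.** *Under the assumptions of Proposition 1, for all large $n$,*
$$P(M_*\subset\widehat M)\ge1-s\exp(-u_1I_n).$$

*Proof.* Sum the bound of Proposition 1 over $j\in M_*$. □

We now turn to the size of $\widehat M$. The next bound holds for every sample size. Its proof adapts the mixture argument of Agrawal et al. (2021).

**Proposition 2.** *Under (H2), if $\operatorname{Lip}(f_j)\le t$, then*
$$P(\widehat S_j>t)\le P\{l_j(t)>\gamma_n+c_n\}\le e^{-\gamma_n}.$$

*Proof.* Condition on the $j$-th column and write $f=f_j$. Averaging over pairs of design points shows that two nonempty blocks of a window satisfy $|\bar f_B-\bar f_{B'}|\le t|\bar x_B-\bar x_{B'}|$. Linear interpolation gives a $t$-Lipschitz $g$ with $g(\bar x_B)=\bar f_B$ on that window.

The variables $z_i=(Y_i-\bar f_B)/(\sigma+t|B|)$ of a block are independent, with $\sum_iEz_i=0$ and $E|z_i|^\alpha\le1$. For $(\lambda,\nu)\in\Gamma$, it follows that
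$$E\prod_i\{1+\lambda z_i+\nu(|z_i|^\alpha-1)\}\le\exp\Big(\lambda\sum_iEz_i\Big)=1 .$$
Let $\vartheta\in\Gamma$ maximize the product. The set $(N_B\vartheta+\Gamma)/(N_B+1)$ lies in $\Gamma$ and has relative area $(N_B+1)^{-2}$. On this set each factor is at least $N_B/(N_B+1)$ times its value at $\vartheta$. So the maximum of the product is at most $e(n+1)^2$ times its average over $\Gamma$, and
$$E\exp l_B(\bar f_B,\sigma+t|B|)\le e(n+1)^2 .$$
The blocks of a window are independent, and there are fewer than $2n$ windows. Hence $Ee^{l_j(t)}\le e^{c_n}$, and Markov's inequality concludes the proof. □

**Theorem 2.** *Under (H2) and (H4), for every $n$ and every $k\ge1$,*
$$P(|\widehat M\setminus M_*|\ge k)\le pe^{-\gamma_n}/k .$$

*Proof.* By Proposition 2, $E|\widehat M\setminus M_*|\le pe^{-\gamma_n}$. Apply Markov's inequality. □

From now on $k\in\{1,\dots,p\}$ may depend on $n$, and we suppose that
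$$\frac{\log(p/k)}{I_n}\to u_0<\infty,\qquad\frac{\log s}{I_n}\to u_1<\infty.\tag{3.11}$$

**Corollary 1.** *Assume (H1)–(H5) and (3.11), and take $\gamma_n=\log(p/k)+\log n$. If $\Psi(u_0,u_1)<J$, then uniformly over the admissible distributions*
$$P\big(M_*\subset\widehat M,\ |\widehat M|<s+k\big)\to1 .$$
*On this event, the $s+k-1$ covariates with the largest $\widehat S_j$ contain $M_*$. For $k=1$ the event is $\widehat M=M_*$.*

*Proof.* Use Theorem 2, and Theorem 1 with a slightly larger $u_1$, which the continuity of $\Psi$ permits. The members of $\widehat M$ precede all other covariates in the ranking. □

**Remark.** If $\tau$ is known, for instance $\tau=0$, then $\sigma$ is not needed for ranking. Write $l_j(\tau;\sigma')$ for the statistic computed with noise bound $\sigma'$, and rank by
$$\inf\{\sigma'>0:\ l_j(\tau;\sigma')\le\gamma_n+c_n\}.$$
Under the conditions of Corollary 1, Proposition 1 applied with $(1+1/n)\sigma$ shows that all relevant scores exceed $\sigma$ with probability tending to one. By Proposition 2, with probability tending to one fewer than $k$ other scores do. So the same boundary is attained.

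### Screening vs variable selection

We now prove that the condition $\Psi(u_0,u_1)<J$ cannot be relaxed, either for screening or for exact selection. We first construct least favourable regression functions, and then least favourable distributions.

**Lemma 4.** *Assume (H5) and let $J'>J$. There is a continuous compactly supported $D$ on $[0,\infty)$ with $\int|D|^q<J'$ such that, for large $n$, some functions $f,g$ on $[0,1]$ satisfy*
$$f-g=\rho hD(\cdot/h),\qquad f'(0)\ge\tau+\rho,\qquad\|f'\|_\infty\le\tau+O(\rho),$$
$$\limsup\,[f]_r<L,\qquad\operatorname{Lip}(g)\le\tau,\qquad g(0)=0 .$$
*If $\theta=0$, one can take $g=0$ and $f\in C^\infty$.*

*Proof.* The condition $g(0)=0$ is met by subtracting a constant from both functions.

*Case $\theta<\infty$.* Take $D_0=F-G\in\mathcal D$ with $\int|D_0|^q<J'$. Being Lipschitz, $D_0$ tends to zero at infinity. So every local $C^{r_0}$ limit of $F(R+\cdot)-F(R)$, as $R\to\infty$, is $\theta$-Lipschitz. Let $\xi_R$ be the translate of a fixed smooth cutoff that decreases from one on $[0,R]$ to zero on $[R+1,\infty)$.

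If $\theta>0$, replace $G$ by $F-\xi_RD_0$. Its derivative $(1-\xi_R)F'+\xi_RG'-\xi_R'D_0$ is bounded by $\theta+o(1)$ as $R\to\infty$.

If $\theta=0$, we may take $G=0$, and then $F,\dots,F^{(r_0)}$ tend to zero at infinity. Replace $F$ by $\xi_RF$. By Leibniz's rule, $(\xi_RF)^{(r_0)}-\xi_RF^{(r_0)}\to0$ in $C^1$, while $\xi_RF^{(r_0)}$ has Hölder constant at most $1+o(1)$. So $[\xi_RF]_r\le1+o(1)$.

In both cases the difference becomes $\xi_RD_0$. Now replace $(F,G)$ by $((1-\varepsilon)F+\varepsilon F_\circ,(1-\varepsilon)G)$, with $F_\circ$ from (3.6). For $\varepsilon$ small and then $R$ large,
$$\int|F-G|^q<J',\qquad F'(0)>1+\theta,\qquad[F]_r<1,$$
and either $\operatorname{Lip}(G)<\theta$ or $G=0$. If $\theta=0$, a one-sided mollification of $F$ preserves these strict inequalities. Set $D=F-G$, $f=\rho hF(\cdot/h)$ and $g=\rho hG(\cdot/h)$.

*Case $\theta=\infty$.* Choose $\lambda=1-2\varepsilon\in(0,1)$ with $\lambda^{-q-1}J<J'$, and let $D(u)=D_*(\lambda u)/\lambda$. We will take $g=f-\rho hD(\cdot/h)$. For $r\le2$, the choice
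$$f'(x)=\tau+\rho\{1-\min(\lambda x/h,u_*)^{r-1}\}$$
has all the required properties.

For $r>2$, take $f_1$ admissible in (3.1) with $-f_1''(0)\ge(1-\varepsilon)L_*$. Put $f=(1-\varepsilon)f_1+\varepsilon f_\circ$, with $f_\circ$ from (3.5). Then $[f]_r\le(1-\varepsilon/2)L$ and $f'(0)=\|f'\|_\infty=T$. Recall that $Th/H\asymp\rho$ and $h=o(H)$. So there is a constant $C>u_*/\lambda$ with
$$|f'(x)|\le T-\varepsilon T(1-e^{-cx/H})\le\tau\qquad\text{for }x\ge Ch .$$
On $[0,Ch]$, Lemma 2(i) gives $f''\le-\{(1-\varepsilon)^2-o(1)\}L_*\le-\lambda L_*$ and $f'=\tau+O(\rho)$. Hence $f'(hu)\le\tau+\rho(1-\lambda u)$ for $u\le C$. Therefore $0\le g'\le\tau$ on $[0,Ch]$, and $\operatorname{Lip}(g)\le\tau$. □

All covariates share the same response. For this reason the laws in the next lemma must have the same marginal for $Y$.

**Lemma 5.** *Assume (H5), $u_0>0$ and $\Psi(u_0,u_1)>J$. There are $\zeta<1$ and, for large $n$, mutually absolutely continuous laws $\Pi_0,\Pi_1,\Pi_2$ of a pair $(X,Y)$ with these properties.*

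*(a) They have the same $Y$-marginal. If $u_1=0$, then $\Pi_2=\Pi_1$.*

*(b) $\Pi_0$ satisfies (H1), (H2) and (H4), and $\Pi_1$ satisfies (H1)–(H3).*

*(c) Under $\Pi_2^{\,n}$, $\ \log(d\Pi_2^{\,n}/d\Pi_i^{\,n})\le\{\zeta u_i+o_P(1)\}I_n$ for $i=0,1$.*

*If $\alpha=2$ and $\theta=0$, one can take $Y=\pm\sigma$ with mean zero and independent of $X$ under $\Pi_0$.*

*Proof.* Fix $J'\in(J,\Psi(u_0,u_1))$ and take $D,f,g$ from Lemma 4. Under all three laws, $X$ has a fixed smooth density $\varphi\ge b$ that equals $b$ on $[0,1/2]$. Fix a smooth $\chi\ge0$ supported in $[1/2,1]$ with $\int\chi\varphi=1$. For large $n$, $D(\cdot/h)$ vanishes on $[1/2,1]$, and
$$\tilde f=f-\rho h^2b\Big(\int D\Big)\chi$$
satisfies (H3).

By homogeneity, $\Delta(u_0/J',u_1/J')>1$. Take a feasible triple with objective above one, remove any atom at zero and shrink the locations. We obtain a triple and $\varepsilon_0>0$ with
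$$\int y\,d(P_1-P_0)=1,\qquad\int|y|^\alpha dP_i\le1-\varepsilon_0,\qquad\mathrm{KL}(P_2,P_i)\le u_i/J'\quad(i=0,1).$$
Let $\bar D=\delta\lceil|D|/\delta\rceil$, with $\delta$ so small that $\zeta:=\int|D|\bar D^{q-1}/J'<1$. Where $D(u)\ne0$, let $p_i(\cdot,u)$ be $|D|\bar D^{q-1}$ times the image of $P_i$ under $y\mapsto\operatorname{sgn}(D)\bar D^{1-q}y$. Elsewhere let $p_i(\cdot,u)=0$. These measures live on one finite set $\mathcal Z\subset\mathbb R\setminus\{0\}$. For $i=0,1$, they satisfy
$$\sum_zz\,(p_1-p_0)(z,u)=D(u),\qquad\sum_z|z|^\alpha p_i(z,u)\le1-\varepsilon_0,\qquad\int\mathrm{KL}(p_2,p_i)\,du\le\zeta u_i .$$

For a small fixed $\varepsilon>0$, $z\in\mathcal Z$ and $i=0,1,2$, put
$$\pi_i(z,x)=p_i(z,x/h)+\chi(x)\Big\{\varepsilon+bh\int(p_0-p_i)(z,u)\,du\Big\}.$$
Under $\Pi_i$, given $X=x$, let $Y$ have the following masses, which are nonnegative for large $n$:

- $\omega^q\pi_i(z,x)$ at $\sigma\omega^{1-q}z$, for each $z\in\mathcal Z$;
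- $\varepsilon-\omega^q\sum_z\pi_i(z,x)$ at $0$;
- $1-\varepsilon$ at $\{g(x)-\sigma\omega\sum_zz\,\pi_0(z,x)\}/(1-\varepsilon)$.

Neither $\int\pi_i(z,x)\varphi(x)dx$ nor the last component depends on $i$. If $u_1=0$, then $P_2=P_1$. This proves (a).

The conditional mean is $g$ under $\Pi_0$ and $\tilde f=g+o(\sigma)$ under $\Pi_1$. Since $|g|\le K$ and $\sigma$ is bounded below, for $i=0,1$ the conditional central moment of order $\alpha$, divided by $\sigma^\alpha$, is at most
$$\sum_z|z|^\alpha\pi_i(z,x)+O(\varepsilon)+o(1)\le1-\varepsilon_0+O(\varepsilon)+o(1).$$
For small $\varepsilon$ this proves (b).

Merging coincident atoms can only decrease KL. Adding the contributions of the atoms gives, for $i=0,1$,
$$n\,\mathrm{KL}(\Pi_2,\Pi_i)\le n\{bh\omega^q\zeta u_i+O(\omega^qh^2)+O(\omega^{2q}h)\}=\{\zeta u_i+o(1)\}I_n.\tag{3.12}$$
The likelihood ratios stay in a fixed compact subset of $(0,\infty)$, on which $x\log^2x\le C\,\mathrm{kl}(x,1)$. So the variance of the log-likelihood ratio of the sample is $O(I_n)$. Chebyshev's inequality gives (c).

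Finally, let $\alpha=2$ and $\theta=0$. Give $Y=\pm\sigma$ the conditional means $0$, $\tilde f$ and $w\tilde f$ under the three laws, where $w=\sqrt{u_0}/(\sqrt{u_0}+\sqrt{u_1})$. Since $\int\tilde f\varphi=0$, (a) holds, and (b) is clear. A second-order expansion and Lemma 1(iii) give
$$n\,\mathrm{KL}(\Pi_2,\Pi_i)=\Big\{\frac{u_i\int D^2}{\Psi(u_0,u_1)}+o(1)\Big\}I_n .$$
Now (c) follows as it did from (3.12). □

**Theorem 3.** *Assume (H5), (3.11), $s\le p/2$ and $u_0>0$. If $\Psi(u_0,u_1)>J$, then every sequence of selectors $\widetilde M$ satisfies*
$$\inf P\big(M_*\subset\widetilde M,\ |\widetilde M|<s+k\big)\to0 .$$
*The infimum is over the distributions satisfying (H1)–(H4) with $|M_*|=s$. The selectors may know all the parameters.*

*Proof.* Draw $M_*$ uniformly among the sets of size $s$, and draw $Y$ from the common marginal in Lemma 5. Given $Y$, draw the covariates independently, from $\Pi_1(\cdot\mid Y)$ for $j\in M_*$ and from $\Pi_0(\cdot\mid Y)$ otherwise. For each $M_*$, conditions (H1)–(H4) hold.

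Let $Z_j=\prod_{i\le n}(d\Pi_1/d\Pi_0)(X_{ij},Y_i)$. The posterior probability that a list contains $M_*$ is proportional to the elementary symmetric polynomial of degree $s$ in the $Z_j$ of that list. The Bayes rule therefore keeps the $s+k-1$ largest $Z_j$, with any tie-breaking. It suffices to show that this rule fails.

Let $Q_i$ be the conditional law of one column given $Y_1,\dots,Y_n$ under $\Pi_i^{\,n}$, extended by an independent uniform variable. Let $Z$ be the likelihood ratio of a generic column. With independent uniforms $U_j$, set
$$V_j=Q_1(Z<Z_j)+U_j\,Q_1(Z=Z_j).$$
Under $Q_1$ this variable is uniform. Ranking by $V_j$ is almost surely a ranking by $Z_j$ with the ties broken. Fix $\varepsilon\in(0,1)$ and let $A=\{V\le1-\varepsilon^{1/s}\}$. With probability $1-\varepsilon$, some relevant column falls in $A$.

Fix $\zeta'\in(\zeta,1)$. If $u_i>0$, parts (a) and (c) of Lemma 5 imply
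$$Q_2\big(dQ_2/dQ_i>e^{\zeta'u_iI_n}\big)=o_P(1).$$
If $u_1>0$, then $Q_1(A)\le s^{-1}\log(1/\varepsilon)$ gives
$$Q_2(A)\le o_P(1)+e^{\zeta'u_1I_n}s^{-1}\log(1/\varepsilon)=o_P(1).$$
If $u_1=0$, then $Q_2(A^c)=Q_1(A^c)\ge\varepsilon$. In either case, a second change of measure gives
$$Q_0(A^c)\ge e^{-\zeta'u_0I_n}\{\varepsilon-o_P(1)\}.$$

Given the responses, the number of irrelevant columns in $A^c$ is binomial. With probability tending to one its mean is at least $\varepsilon pe^{-\zeta'u_0I_n}/4$, and by (3.11) the ratio of this quantity to $k$ diverges. So, with probability tending to one, at least $k$ irrelevant columns lie in $A^c$. They all outrank any relevant column in $A$, and then a list of size $s+k-1$ cannot contain $M_*$. The Bayes success probability is thus at most $\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. □

**Remark.** For $\alpha=2$ and $\theta=0$, the binary construction has smooth marginal densities and regression functions, a bounded centred response and independent noise covariates. Moreover,
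$$E(Y\mid\boldsymbol X)=\sigma\tanh\sum_{j\in M_*}\operatorname{artanh}\{\tilde f(X_j)/\sigma\}$$
depends exactly on the covariates in $M_*$. So Theorem 3 holds within the model of Milito (2019). In that model, replacing a bounded conditional variance by a bounded response gains nothing, not even in the constant.

Corollary 1 and Theorem 3 together give the exact boundary. Allowing false positives only replaces $\log p$ by $\log(p/k)$. For $\alpha=2$ and $\theta<\infty$, the boundary reads
$$J\,nb\,\sigma^{-2}L^{-3/(r-1)}\rho^{(2r+1)/(r-1)}\sim2\Big(\sqrt{\log(p/k)}+\sqrt{\log s}\Big)^2 .$$
For $\theta=\infty$ and $r\ge2$, Lemma 2(iii) gives the formula in the Introduction. In terms of dimensionality we obtain the following.

**Corollary 2.** *Assume (H1)–(H4), with $\sigma$ fixed, $\tau\le K/2$ and $\rho\sim cn^{-\kappa}$ for some $c,\kappa>0$. Let $\tau\sim c'n^{-\kappa'}$ with $c'>0$, or let $\tau=o(\rho)$, in which case we set $\kappa'=\infty$. Suppose that*
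$$\epsilon^*=1-\frac{qr+1}{r-1}\,\kappa-\frac{(q+1)(r-2)_+}{r-1}\,(\kappa-\kappa')_+>0 .$$
*With $m_n=\lceil\log n\rceil$ and $\gamma_n=\log(np)$, we have $P(\widehat M=M_*)\to1$ whenever $\log p=o(n^{\epsilon^*})$. If $\log p\sim Cn^{\epsilon^*}$ with $C$ large, no procedure is uniformly selection consistent, even for $s=1$.*

*Proof.* By (3.2) and Lemma 2(i), $I_n\asymp n^{\epsilon^*}$, so (H5) holds. The first claim is Corollary 1 with $u_0=u_1=0$. For the second, apply Theorem 3 along subsequences on which $\log p/I_n$ converges, and use $\Psi(1,0)>0$. □

We can now compare with Milito (2019). Assume her conditions (A1)–(A3) and (3.3), with the supports rescaled to $[0,1]$, and the conditional second moment bound used in her Lemma 4. Then $f_j$ and $f_j^{(r)}$ are bounded, hence so is $f_j'$. Thus (H1)–(H4) hold with $\alpha=2$, $\rho\sim c_1n^{-\kappa}$ and $\tau=o(\rho)$. The case $\kappa=0$ follows from Corollary 1 by letting $\rho\to0$ slowly. For sure screening alone her condition (3.3) is not needed, because Theorem 1 does not use (H4).

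The table lists the exponents $\epsilon$ for which selection consistency is established when $\log p=o(n^\epsilon)$. For Chang et al. (2016) we substitute $\kappa_0=\kappa r/(r-1)$, since a slope $n^{-\kappa}$ guarantees only a height of order $n^{-\kappa_0}$.

| Procedure | Response | Exponent |
|---|---|---|
| D-ELSIS | Gaussian tails | at most $1/6$ |
| D-ELSIS | bounded | $1-4\kappa$ |
| Chang et al. (2016) | Gaussian tails | at most $1/3$ |
| Chang et al. (2016) | bounded | $1-\kappa(2r+2)/(r-1)$ |
| SB-ELSIS | bounded conditional variance | $1-\kappa(2r+1)/(r-1)$, optimal |

For $r\ge3$ and $\kappa>0$, the last exponent is strictly the largest. It is also at least the exponent (1.1), which was obtained without any control of the size of the selected set, and it is strictly larger when $r>3$.

## Chapter 4. Conclusions

We have found the exact boundary for screening and selection by marginal derivatives, and one procedure attains it at every smoothness and leakage level. The restrictions $r\ge3$ and $\kappa<1/4$, the exponential tails and the negligible leakage required for D-ELSIS are all removed.

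The results have some limits. The exact constant is proved in the ultra-high dimensional regime $\log(p/k)\gg\log n$. The constants $\Psi$ for $\alpha<2$, $J$ for $\theta<\infty$ and $L_*$ for $r>2$ are given by variational problems, not in closed form. The ranking takes as inputs $\alpha$ and one of $\sigma$ or $\tau$. Like any marginal method, it cannot detect a covariate whose marginal regression is flat. Numerical implementation and the extension to censored responses are left for future work.
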